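# Randomized Smoothing Needs No Bonferroni Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-class radius of randomized smoothing depends on two unknown probabilities. It is usually certified by dividing the risk $\alpha$ among several confidence intervals, and the literature disagrees on the divisor: 2, the number of classes, or a number of buckets of classes. We prove that no division is needed. For $\alpha\le 0.05$, inserting two uncorrected level-$\alpha$ Clopper–Pearson bounds into the radius gives a certificate of risk at most $\alpha$, for every sample size and every number of classes. On every sample, it is at least as large as both the standard one-class certificate and the class partitioning certificate. When the class is selected on the same sample, level $\alpha/2$ suffices, and the factor 2 is optimal. We also give a valid certificate with asymptotically optimal loss of radius. The results hold for every radius built from a symmetric log-concave distribution, including a Lipschitz-adjusted one.

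## 1 INTRODUCTION

Randomized smoothing (RS) turns any classifier into one with a provable robustness radius, by taking a vote over noisy copies of the input (Lecuyer et al., 2019; Cohen et al., 2019). The class probabilities behind this vote are estimated by Monte Carlo sampling. A reported radius is therefore a confidence bound, allowed to be wrong with probability $\alpha$.

Two radii are in use. The radius $R_{\rm mono}$ needs only the top probability, hence one confidence bound. The radius $R_{\rm mult}$ also uses the runner-up and is larger, but it is certified with a Bonferroni correction, which can cancel its advantage. Voráček (2024) uses level $\alpha/2$. Delattre et al. (2025) object to this choice and require $\alpha/c$ for $c$ classes. They then reduce the cost with a class partitioning method (CPM), designed to balance the two radii.

These corrections make several intervals correct at the same time. A certificate needs less: one interval may fail while the radius remains correct. We therefore ask how much correction *the radius itself* requires. Our contributions are the following.

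- For a class chosen on separate samples, as in standard RS and in CPM, no correction is required (Theorem 1). The trade-off between $R_{\rm mono}$ and $R_{\rm mult}$ disappears (Proposition 1).
- For a class chosen on the same samples, the exact price is a factor 2, whatever the number of classes (Theorem 2).
- We give a valid certificate that is exact up to one vote for each pair of classes, and asymptotically optimal among all procedures based on vote counts (Theorem 3).

## 2 BACKGROUND & RELATED WORK

Let $F:\mathbb R^d\to\Delta^{c-1}$ be a classifier with $c\ge2$ classes. Its smoothed output at $x$ is $p=\tilde F(x)=\mathbb E F(x+\delta)$, where $\delta\sim\mathcal N(0,\sigma^2I)$. Each of $n$ noisy evaluations casts one vote. For a hard classifier this is the predicted label, and for a soft one we draw a label from $F(x+\delta)$. The counts are $N\sim{\rm Mult}(n,p)$. For a class $A$, we write
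$$N_A^*=\max_{j\ne A}N_j,\qquad p_A^*=\max_{j\ne A}p_j .$$

### 2.1 Certified radius

Let $\Psi$ be the distribution function of an even log-concave density $\psi$, with $\Psi^{-1}(0)$ and $\Psi^{-1}(1)$ the endpoints of its support. Set
$$r(u,v)=\tfrac12\big(\Psi^{-1}(u)-\Psi^{-1}(v)\big).$$
The radius of class $A$ is $R_A(p)=r(p_A,p_A^*)$ if $p_A>p_A^*$, and $0$ otherwise.

For $\Psi=\Phi_\sigma$, the distribution function of $\mathcal N(0,\sigma^2)$, this is the radius $R_{\rm mult}$ of Cohen et al. (2019), while $R_{\rm mono}=\Psi^{-1}(p_A)$. A uniform $\psi$ gives a multiple of the margin $p_A-p_A^*$.

Lipschitz classifiers fit the same form. If $F_i$ is $L$-Lipschitz, Delattre et al. (2025, proof of Theorem 2) show that
$$\|\nabla\tilde F_i\|\le L\big[\Phi_\sigma(s_0+1/L)-\Phi_\sigma(s_0)\big],\quad\text{where}\quad \tilde F_i=1-L\int_{s_0}^{s_0+1/L}\Phi_\sigma .$$
Let $\psi$ be the convolution of $\mathcal N(0,\sigma^2)$ with the uniform law on $[-\frac1{2L},\frac1{2L}]$, which is even and log-concave. Their bound then reads $\|\nabla \tilde F_i\|\le\psi(\Psi^{-1}(\tilde F_i))$. So if every $F_i$ is $L$-Lipschitz, every $\Psi^{-1}\circ\tilde F_i$ is 1-Lipschitz, and $R_A(p)$ is a certified radius.

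### 2.2 Confidence bounds for the radius

**Definition 1.** A procedure returns a class $A$ and a number $\hat R$, where $\hat R\le0$ means abstention. Its *risk* at $p$ is $\mathbb P(\hat R>R_A(p))$.

In particular, a positive radius for a wrong class counts as an error.

The Clopper–Pearson lower bound $\underline p_\alpha(k)$ is the $\alpha$-quantile of ${\rm Beta}(k,n-k+1)$. The upper bound is $\overline p_\alpha(h)=1-\underline p_\alpha(n-h)$. Existing procedures use them as follows.

- Cohen et al. (2019) select $A$ on a pilot sample and report $\Psi^{-1}(\underline p_\alpha(N_A))$.
- Jia et al. (2020) bound every class at level $\alpha/c$.
- Voráček (2024) and Däubener et al. (2024) use two bounds at level $\alpha/2$. Voráček notes that the observed runner-up can safely replace the true one, and we reuse this observation.
- CPM forms $c^\star\ge2$ buckets on a pilot sample, typically 3 to 5, and bounds each at level $\alpha/c^\star$.

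Liang (2025) instead optimizes numerically over the unknown probabilities, using a Taylor approximation of $\Phi^{-1}$, and reverts to Bonferroni when the top lower bound is at most $1/2$. In sequential certification, Park et al. (2026) reuse the selection samples at the price of a factor $c$.

### 2.3 Related statistical results

Dirichlet quantiles as confidence limits go back to Dempster (1966) and Gaffke (2005). Vlassis and Thomas (2026) proved Gaffke's conjecture, which gives their validity for *linear* functions of $p$. This does not cover $R_{\rm mult}$. For $\rho>0$, the set $\{r\le\rho\}$ is convex in the Gaussian case, so comparison with a tangent half-plane goes in the wrong direction.

Melded intervals (Fay et al., 2015) are the analogous construction for two independent samples. Combining uncorrected Clopper–Pearson bounds linearly is the idea of the Stringer bound in auditing (see Bickel, 1992).

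Hung and Fithian (2019) show that a two-sided sign test between winner and runner-up verifies a multinomial winner, and they bound the ratio $p_A/p_A^*$. We borrow their conditioning on the total of two counts. For normal means, Bofinger (1988) showed that a one-sided comparison suffices at small levels.

## 3 CERTIFYING WITHOUT SPLITTING THE RISK

For counts $k\ge1$ and $h\ge0$ with $k+h\le n$, we define
$$C_\alpha(k,h)=r\big(\underline p_\alpha(k),\overline p_\alpha(h)\big),$$
$$D_\alpha(k,h)=\text{the $\alpha$-quantile of } r(P_1,P_2),\qquad (P_1,P_2,P_3)\sim{\rm Dir}(k,\,h+1,\,n-k-h).$$
Here $P_3=0$ if $k+h=n$, and both certificates equal $-\infty$ if $k=0$. Both are nonincreasing in $h$. The first is the usual formula with the correction deleted. We write $\hat R_\alpha=\max(C_\alpha,D_\alpha)$.

### 3.1 Certificate for a preselected class

**Theorem 1 (No correction).** *Let $0<\alpha\le1/20$, and let $A$ be independent of $N$. For all $n$, $c$ and $p$,*
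$$\mathbb P\big(\hat R_\alpha(N_A,N_A^*)>R_A(p)\big)\le\alpha .$$
*In particular, $C_\alpha$ has risk at most $\alpha$. For $D_\alpha$ alone, the bound holds for every $\alpha\in(0,1)$.*

For jointly Gaussian estimators, the statement about $C_\alpha$ would follow from the subadditivity of standard deviations. For counts, a normal approximation cannot prove it, because the bound is tight already for two classes. The proof in Appendix A.1 uses an exact identity along the boundary of the error set, together with a concavity property of quantiles.

**Proposition 1 (Dominance on every sample).** *For $k\ge1$,*
$$\min(C_\alpha,D_\alpha)(k,h)\ \ge\ \max\Big(\Psi^{-1}(\underline p_\alpha(k)),\ C_{\alpha/2}(k,h)\Big).$$
*Moreover, $C_{\alpha/2}(N_A,N_A^*)$ is at least the radius that CPM or the $\alpha/c$ correction returns for class $A$. The certificate $C_\alpha$ is strictly larger than $C_{\alpha/2}$, and strictly larger than $\Psi^{-1}(\underline p_\alpha(k))$ whenever $k+h<n$.*

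The certificate of Cohen et al. (2019) is thus strictly improved, at the same risk, as soon as the dissenting votes go to two different classes.

### 3.2 Certificate for the empirical winner

Now let $\hat A$ maximize $N_j$, with no pilot sample. Delattre et al. (2025) are right that the *intervals* at level $\alpha/2$ then lose their coverage. Indeed, if $p$ is uniform and $1/c<\underline p_{\alpha/2}(1)$, the winner's lower bound is wrong with probability one. The radius is nevertheless valid.

Let $q(k,h)=\mathbb P({\rm Bin}(k+h,\frac12)\ge k)$ be the one-sided p-value of the sign test.

**Theorem 2 (The price of selection).** *Let $0<\gamma\le\beta\le1/20$.*

1. *Report $\hat R_\beta(N_{\hat A},N^*_{\hat A})$ if $q(N_{\hat A},N^*_{\hat A})\le\gamma$, and abstain otherwise. For all $n$, $c$ and $p$, the risk is at most $\beta+\gamma$.*
2. *Without the sign test, the risk is at most $2\beta$.*
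3. *Without the sign test, and for every $c\ge2$, the supremum of the risk over $n$ and $p$ equals $2\beta$. This holds for each of $C_\beta$, $D_\beta$ and $\hat R_\beta$.*

Hence, for $\alpha\le0.1$, the level $\alpha/c$ in the same-sample procedure of Delattre et al. can be replaced by $\alpha/2$, and by no larger constant multiple of $\alpha$. By abstaining on near-ties, part 1 recovers most of the remaining factor. For example, one may take $\beta=0.99\alpha$ and $\gamma=0.01\alpha$ when $\alpha\le0.05$.

### 3.3 Tightness of the certificates

For classes $A\ne B$ of positive probability and $i\in\{A,B\}$, set
$$\psi_i=\psi(\Psi^{-1}(p_i)),\qquad \tau_i=\frac{\sqrt{p_i(1-p_i)}}{2\psi_i},\qquad \tau^2=\tau_A^2+\tau_B^2+\frac{p_Ap_B}{2\psi_A\psi_B}.$$
Let $\Phi=\Phi_1$ and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 3 (Optimality).** *Let $\alpha\in(0,1)$.*

1. *For every $n$, with the convention $D_\alpha(\cdot,-1)=+\infty$,*
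$$\mathbb P\big(D_\alpha(N_A,N_B)>r(p_A,p_B)\big)\le\alpha\le\mathbb P\big(D_\alpha(N_A+1,N_B-1)\ge r(p_A,p_B)\big).$$
2. *Suppose that $p_A>p_B>p_j$ for all other $j$, and let $t\ge0$. Every sequence of procedures based on $N$, with risk at most $\alpha$ at all probability vectors, satisfies*
$$\limsup_{n\to\infty}\ \mathbb P\Big(\text{it returns $A$ and }\hat R>R_A(p)-\tfrac t{\sqrt n}\Big)\le\Phi\Big(\frac t\tau-z_\alpha\Big).$$
*The certificate $D_\alpha(N_A,N_A^*)$ attains this limit. For $C_\beta(N_A,N_A^*)$, the limit is $\Phi\big((t-z_\beta(\tau_A+\tau_B))/\tau\big)$.*

Part 1 says that, for a fixed pair of classes, the remaining slack in $D_\alpha$ is worth at most one vote.

## 4 NUMERICAL COMPARISON

By Theorem 3, the median loss of radius is asymptotically $z_\alpha\tau/\sqrt n$ for $D_\alpha$, and $z_\beta(\tau_A+\tau_B)/\sqrt n$ for $C_\beta$. The squared ratio of these losses is the relative number of network evaluations needed for equal precision.

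Table 1 evaluates this formula and involves no trained network. We give CPM the favorable case of three buckets and no loss from merging classes.

**Table 1.** Asymptotic sample cost relative to the optimum, for Gaussian smoothing and $\alpha=0.001$.

| $(p_A,p_B)$ | $D_\alpha$ | $C_\alpha$ | Level $\alpha/2$ | CPM ($c^\star=3$) | Level $\alpha/1000$ |
|---|---|---|---|---|---|
| (0.9, 0.05) | 1 | 1.18 | 1.34 | 1.43 | 2.80 |
| (0.6, 0.1) | 1 | 1.41 | 1.60 | 1.71 | 3.33 |
| (0.3, 0.1) | 1 | 1.62 | 1.84 | 1.97 | 3.84 |

The one-class certificate is absent because, in these examples, it does not converge to $R_A(p)$.

## 5 CONCLUSION

Using the runner-up class costs no risk, and selecting the class on the same sample costs exactly a factor 2. The number of classes plays no role in either statement.

Three limitations remain. The threshold $1/20$ is not optimized, although some restriction is necessary: Theorem 3 with $t=0$ shows that $C_\alpha$ can fail for $\alpha>1/2$. Our sample size is fixed in advance. Finally, turning soft scores into votes forgoes the gain that empirical Bernstein bounds obtain from a small variance.

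## A Appendix

Throughout, $E_1,E_2,\dots$ are independent standard exponential variables. We write $X_{(1)}<\dots<X_{(n)}$ for the order statistics of $n$ such variables, and set $X_{(n+1)}=\infty$ and $\nu(t)=\#\{i:X_{(i)}\le t\}$. We use three classical facts.

**(F1)** Convolution preserves log-concavity, and a log-concave density has a log-concave survival function. A variable $W$ with a log-concave density satisfies Grünbaum's inequality $\mathbb P(W\le\mathbb EW)\ge1/e$ (Lovász and Vempala, 2007, Lemma 5.4).

**(F2)** By Rényi's representation, $(X_{(k)})_{k\le n}$ has the law of $\big(\sum_{i\le k}E_i/(n-i+1)\big)_{k\le n}$.

**(F3)** If the likelihood ratio of $V'$ to $V$ is nondecreasing, then $\mathbb P(V\ge t\mid V>s)\le\mathbb P(V'\ge t\mid V'>s)$ for $-\infty\le s<t$.

### A.1 Proof of Theorem 1

The first lemma converts a statement about order statistics into one about counts.

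**Lemma 1.** *Let $0<a\le b<\infty$, $\theta\in(0,1)$ and $T=\theta a+(1-\theta)b$. For $1\le k\le l\le n+1$, let*
$$K(k,l)=\mathbb P\big(\theta X_{(k)}+(1-\theta)X_{(l)}\le T\big).$$
*Then, for every $\alpha\in(0,1)$,*
$$\mathbb P\big(\nu(a)\ge1,\ K(\nu(a),\nu(b))\le\alpha\big)\le\alpha .$$

*Proof.* Let $\mathcal S=\{(k,l):1\le k\le l\le n,\ K(k,l)\le\alpha\}$, which we may assume nonempty. Within the triangle $1\le k\le l\le n$, it is closed under increasing either coordinate.

For $u\in[0,T]$, set $v=v(u)=(T-\theta u)/(1-\theta)\ge u$, and
$$J(u)=\mathbb P\big((\nu(u),\nu(v))\in\mathcal S\big).$$
Then $J(0)=0$ and $v(a)=b$. We must show that $J(a)\le\alpha$.

**Edge densities.** Put $\pi_1=1-e^{-u}$, $\pi_2=e^{-v}$ and $\pi_3=1-\pi_1-\pi_2$. The probability that $(\nu(u),\nu(v))=(k,l)$ is
$$M_{k,l}=\frac{n!}{k!\,(l-k)!\,(n-l)!}\,\pi_1^k\pi_3^{l-k}\pi_2^{n-l}.$$
With primes denoting derivatives in $u$, define on $(0,T)$
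$$g^\downarrow_{k,l}=kM_{k,l}\frac{\pi_1'}{\pi_1},\qquad g^\to_{k,l}=(l-k)M_{k,l}\frac{\pi_2'}{\pi_3},$$
and set both to zero outside the triangle. Direct differentiation gives
$$M_{k,l}'=(g^\downarrow_{k,l}-g^\downarrow_{k+1,l})+(g^\to_{k,l+1}-g^\to_{k,l}).\tag{1}$$

The function $g^\downarrow_{k,l}(u)$ is the density of the event $\{X_{(k)}\in du,\ \nu(v(u))=l\}$. Likewise, $g^\to_{k,l}(u)$ is the density of $\{v^{-1}(X_{(l)})\in du,\ \nu(u)=k\}$. Integrating over $u$ gives
$$K(k,l)-K(k,l+1)=\int_0^Tg^\downarrow_{k,l},\qquad K(k,l)-K(k+1,l)=\int_0^Tg^\to_{k,l},\tag{2}$$
the second identity being for $k<l$.

**The boundary path.** List the minimal elements of $\mathcal S$ as $(k_1,l_1),\dots,(k_m,l_m)$, with $k_i$ increasing and $l_i$ decreasing. Consider the lattice path with unit steps through
$$(k_1,n+1),\ (k_1,l_1),\ (k_2,l_1),\ (k_2,l_2),\ \dots,\ (k_m,l_m),\ (l_m,l_m).$$
Let $K_0,\dots,K_s$ be the values of $K$ at its successive vertices. Then $K_0=0$, and $K_i\le\alpha$ for all $i$.

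Attach $g^\downarrow_{k,l}$ to a down step that ends at $(k,l)$, and $g^\to_{k,l}$ to a right step that starts at $(k,l)$. Let $g_i$ be the function attached to step $i$.

The down steps end at the leftmost points of the rows of $\mathcal S$. The right steps start at the lowest points of its columns, except those on the diagonal, where $g^\to=0$. Summing (1) over $\mathcal S$ therefore telescopes to
$$J'=\sum_{\rm down}g_i-\sum_{\rm right}g_i .$$
Set $\Theta_i=\int_0^ag_i\big/\int_0^Tg_i$ and $\Theta_{s+1}=0$. By (2) and summation by parts,
$$J(a)=\sum_{i=1}^s(K_i-K_{i-1})\Theta_i=\sum_{i=1}^sK_i(\Theta_i-\Theta_{i+1}).\tag{3}$$

**The weights are nonnegative.** Fix an interior vertex $(k,l)$ of the path. Divide the function of each possible adjacent step by $M_{k,l}\,\pi_2\pi_1'/(\pi_1\pi_3)$. Since $\pi_1'=1-\pi_1$ and $\pi_2'$ is proportional to $\pi_2$, we obtain the following, up to positive constants.

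| Step | Normalized function |
|---|---|
| arriving from above | $\pi_3/\pi_2=e^{v-u}-1$ |
| arriving from the left | $\pi_3/(1-\pi_1)=1-e^{-(v-u)}$ |
| leaving to the right | $\pi_1/(1-\pi_1)=e^u-1$ |
| leaving downward | $1$ |

The first two functions decrease in $u$, and the last two are nondecreasing. Hence $g_{i+1}/g_i$ is nondecreasing, and (F3) gives $\Theta_{i+1}\le\Theta_i$. By (3), $J(a)\le\alpha\Theta_1\le\alpha$. ∎

The next lemma is the only source of the threshold $1/20$.

**Lemma 2.** *Let $S=\sum_{i=1}^la_iE_i$, with $l\ge2$, $a_1\ge\dots\ge a_l>0$ and $a_2\ge a_1/2$. If $\alpha\le1/20$, the density $f$ of $S$ satisfies $f'\ge0$ at the $\alpha$-quantile of $S$.*

*Proof.* The density $f$ is log-concave, smooth on $(0,\infty)$ and zero at the origin. It therefore has a mode $m>0$, with $f'(m)=0$ and $f'\ge0$ on $(0,m]$. It suffices to show that $\mathbb P(S\le m)>1/20$.

Let $f_i$ be the density of $S+a_iE_{l+1}$. Laplace transforms give
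$$tf(t)=\sum_ia_if_i(t),\qquad a_if_i'=f-f_i .$$
Differentiating the first identity at $m$ yields $f(m)=\sum_i(f(m)-f_i(m))$. Each term is nonnegative, because $f_i(m)$ is an average of values of $f$. Therefore
$$(\mathbb ES-m)f(m)=\sum_ia_i\big(f(m)-f_i(m)\big)\le a_1f(m),$$
so $m\ge\mathbb ES-a_1$.

Put $W=\sum_{i\ge3}a_iE_i$, which is zero if $l=2$. By independence and (F1),
$$\mathbb P(S\le m)\ge\mathbb P(a_1E_1+a_2E_2\le a_2)\,\mathbb P(W\le\mathbb EW)\ge\frac{\mathbb P(2E_1+E_2\le1)}e .$$
The last quantity equals $(1-e^{-1/2})^2/e>0.056$. ∎

**Lemma 3.** *Let $\alpha\le1/20$, and let $t_k$ be the $\alpha$-quantile of $X_{(k)}$. For $2\le k\le l\le n$ and $\theta\in(0,1)$,*
$$\mathbb P\big(\theta X_{(k)}+(1-\theta)X_{(l)}\le\theta t_k+(1-\theta)t_l\big)\le\alpha .$$

*Proof.* We may assume that $k<l$. The variables $X=X_{(k)}$ and $Y=X_{(l)}-X_{(k)}$ are independent. The logarithmic derivatives of their densities $f_X$ and $f_Y$ are
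$$\rho_X(x)=\frac{k-1}{e^x-1}-(n-k+1),\qquad\rho_Y(y)=\frac{l-k-1}{e^y-1}-(n-l+1).$$
Both are convex and nonincreasing on $(0,\infty)$. Also $f_X(0)=0$, since $k\ge2$.

Let $Q(w)$ be the $\alpha$-quantile of $X+wY$. It is continuous on $[0,1]$, and smooth on $(0,1)$ by the implicit function theorem. Since $Q(0)=t_k$ and $Q(1)=t_l$, it suffices to prove that $Q$ is concave.

**Second derivative.** Fix $w\in(0,1)$ and $t=Q(w)$, and let $f$ be the density of $X+wY$. Let $\mathbb E_*$ denote expectation for the conditional density of $Y$,
$$j(y)=f_X(t-wy)f_Y(y)/f(t),\qquad 0<y<t/w .$$
Set $\xi(y)=\rho_X(t-wy)$ and $\eta(y)=\rho_Y(y)/w$. Both are convex and integrable against $j$. The function $\xi$ is nondecreasing, and $\eta$ is nonincreasing.

Differentiate twice the identity
$$\int_0^{Q(w)/w}\mathbb P\big(X\le Q(w)-wy\big)f_Y(y)\,dy=\alpha .$$
The boundary terms vanish because $\mathbb P(X\le0)=f_X(0)=0$. We obtain
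$$Q'(w)=\bar y:=\mathbb E_*Y,\qquad -Q''(w)=\mathbb E_*\big[(Y-\bar y)^2\xi(Y)\big].$$
With $V=\mathbb E_*(Y-\bar y)^2$ and $P(y)=(y-\bar y)^2-V$, this becomes
$$-Q''(w)=V\,\frac{f'(t)}{f(t)}+\mathbb E_*[P\xi].\tag{4}$$

**The first term is nonnegative.** By (F2), $X+wY$ is a weighted sum of exponentials. Its weights are $1/(n-i+1)$ for $i\le k$, and $w/(n-i+1)$ for $k<i\le l$. The largest weight occurs at $i=k$ or $i=l$. In either case $i\ge2$, and the weight of index $i-1$ is at least half as large. Lemma 2 gives $f'(t)\ge0$.

**The second term is nonnegative.** Write $P=P_\perp+\kappa\,(y-\bar y)$, where $\kappa=\mathbb E_*(Y-\bar y)^3/V$. The monic quadratic $P_\perp$ is orthogonal to affine functions, so it has two distinct roots in $(0,t/w)$. If $\zeta$ is convex, then $\zeta$ minus its chord through these roots has the sign of $P_\perp$, or vanishes. Hence $\mathbb E_*[P_\perp\zeta]\ge0$.

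If $\kappa\ge0$, then $\mathbb E_*[P\xi]\ge\kappa\,{\rm Cov}_*(Y,\xi)\ge0$.

If $\kappa<0$, then in the same way $\mathbb E_*[P\eta]\ge\kappa\,{\rm Cov}_*(Y,\eta)\ge0$. Moreover, $P(0)=P_\perp(0)-\kappa\bar y>0$. We have $j'=w(\eta-\xi)j$, $j(t/w)=0$ and $\mathbb E_*P'=0$. Integrating $(Pj)'$ therefore gives
$$\mathbb E_*[P\xi]=\mathbb E_*[P\eta]+P(0)j(0)/w\ge0 .$$

By (4), $Q''\le0$. ∎

**Proof of Theorem 1.** By conditioning, we may take $A$ fixed. Fix a class $B\ne A$ with $p_B=p_A^*$. If $p_A=0$, the procedure abstains. If $p_B=0$, then $R_A(p)=r(1,0)$ cannot be exceeded. We therefore assume that $p_A,p_B>0$.

Since $N_A^*\ge N_B$, an error implies
$$\hat R_\alpha(N_A,N_B)>\max\big(0,r(p_A,p_B)\big).$$

**Change of scale.** Let $a=-\log(1-p_A)$ and $b=-\log p_B$, so that $0<a\le b$. The pair $(N_A,n-N_B)$ has the law of $(\nu(a),\nu(b))$.

Let $H(t)=\Psi^{-1}(1-e^{-t})$. This function is the inverse of $-\log(1-\Psi)$, so it is concave by (F1). Its derivative is positive on $(0,\infty)$. By the symmetry of $\psi$, and with $l=n-h$,
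$$r(p_A,p_B)=\frac{H(a)+H(b)}2,\qquad C_\alpha(k,h)=\frac{H(t_k)+H(t_l)}2 .$$
The pair $(1-e^{-X_{(k)}},e^{-X_{(l)}})$ has the law of $(P_1,P_2)$. Thus
$$D_\alpha(k,h)\text{ is the $\alpha$-quantile of }\tfrac12\big(H(X_{(k)})+H(X_{(l)})\big).\tag{5}$$

Choose $\theta=H'(a)/(H'(a)+H'(b))$, and define $T$ and $K$ as in Lemma 1. The tangent inequalities for $H$ at $a$ and $b$ give
$$\theta u+(1-\theta)v\le T\ \Longrightarrow\ \tfrac12\big(H(u)+H(v)\big)\le r(p_A,p_B).\tag{6}$$

**Both errors lie in one event.** If $D_\alpha(k,h)>r(p_A,p_B)$, then $k\ge1$, and (5) and (6) give $K(k,l)\le\alpha$. This holds for every $\alpha\in(0,1)$.

Suppose now that $\alpha\le1/20$ and $C_\alpha(k,h)>\max(0,r(p_A,p_B))$. Positivity forces $k\ge2$, because
$$\underline p_\alpha(1)=1-(1-\alpha)^{1/n}\le1-\alpha^{1/n}=\overline p_\alpha(0).$$
By (6), $\theta t_k+(1-\theta)t_l>T$. Lemma 3 then gives $K(k,l)\le\alpha$.

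Every error thus implies $N_A\ge1$ and $K(N_A,n-N_B)\le\alpha$. By Lemma 1, this event has probability at most $\alpha$. ∎

### A.2 Proof of Proposition 1

We have $l=n-h\ge k$. The expression of $C_\alpha$ above and (5) show that both certificates are at least $H(t_k)=\Psi^{-1}(\underline p_\alpha(k))$. For $C_\alpha$, the inequality is strict when $l>k$.

The quantiles $t_k$ increase strictly with $\alpha$, so $C_\alpha>C_{\alpha/2}$. By a union bound, the events $P_1>\underline p_{\alpha/2}(k)$ and $P_2<\overline p_{\alpha/2}(h)$ hold together with probability at least $1-\alpha$. Hence $D_\alpha\ge C_{\alpha/2}$.

Finally, CPM and the $\alpha/c$ correction both return $C_{\alpha'}(N_A,h')$, for some $\alpha'\le\alpha/2$ and $h'\ge N_A^*$. ∎

### A.3 Proof of Theorem 2

The number $q(k,h)$ is the probability that a fair coin shows $k$ heads before $h+1$ tails. It is nonincreasing in $k$ and nondecreasing in $h$, and $q(k,h)<1/2$ implies $k>h$.

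Let class 1 be a most probable class. For $0<\gamma<1/2$, let
$$W_i=\{q(N_i,N_j)\le\gamma\text{ for all }j\ne i\}$$
be the event that class $i$ wins and passes the sign test.

**Lemma 4.** *We have*
$$\sum_{j\ne1}\mathbb P(W_j)\le\frac\gamma{1-\gamma}\big(1-\mathbb P(W_1)\big).$$

*Proof.* For $j\ne1$, let $o_j=\max_{i\notin\{1,j\}}N_i$, with $o_j=-1$ if $c=2$. Define
$$G_j=\{N_j>o_j,\ q(N_1,N_j)>\gamma\}.$$
These events are pairwise disjoint, and disjoint from $W_1$. It suffices to prove that $\mathbb P(W_j)\le\frac\gamma{1-\gamma}\mathbb P(G_j)$.

Condition on all counts other than $N_1$ and $N_j$. This fixes $m=N_1+N_j$ and $o=o_j$. The count $N_j$ is then ${\rm Bin}(m,\lambda)$, with $\lambda=p_j/(p_1+p_j)\le1/2$.

Let $t\le m$ be the least integer with $q(t,m-t)\le\gamma$. If there is none, $W_j$ is empty. Otherwise,
$$W_j\subset\{N_j\ge t\},\qquad G_j=\{N_j>h\},\qquad\text{where }h=\max(o,m-t).$$
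We choose an integer $k$ as follows.

- If $o\le m-t$, take $k=t$.
- If $o>m-t$, take the least $k$ with $q(k,o)\le\gamma$. Since $m-o<t$, we have $m-o<k$.

In both cases,
$$W_j\subset\{N_j\ge k\},\qquad q(k,h)\le\gamma,\qquad m\le k+h .$$
In particular $k>h$, so $W_j\subset G_j$, and we may assume that $G_j$ has positive conditional probability.

Let $Z\sim{\rm Bin}(k+h,1/2)$. Its likelihood ratio to ${\rm Bin}(m,\lambda)$ is nondecreasing. By (F3) and the symmetry of $Z$,
$$\frac{\mathbb P(N_j\ge k)}{\mathbb P(N_j>h)}\le\frac{\mathbb P(Z\ge k)}{\mathbb P(Z>h)}=\frac{q(k,h)}{1-q(k,h)}\le\frac\gamma{1-\gamma}.$$
Averaging over the conditioning completes the proof. ∎

**Lemma 5.** *If $\beta<1/2$ and $\hat R_\beta(k,h)>0$, then $q(k,h)\le\beta$.*

*Proof.* Write $P_1=UV$ and $P_2=U(1-V)$, where $V\sim{\rm Beta}(k,h+1)$ is independent of $U=P_1+P_2$. The distribution function $G$ of $V$ satisfies $G(1/2)=q(k,h)$.

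If $D_\beta>0$, then $q(k,h)=\mathbb P(r(P_1,P_2)\le0)\le\beta$.

If $C_\beta>0$, choose $s$ between $\overline p_\beta(h)$ and $\underline p_\beta(k)$. Then
$$2\beta\ge\mathbb P(P_1\le s)+\mathbb P(P_2\ge s)=\mathbb E\big[G(s/U)+G(1-s/U)\big].$$
This forces $k>h$. Otherwise $P_1$ would be stochastically smaller than $P_2$, and the sum would be at least 1.

Since $k-1\ge h$, the density of $V$ at $\frac12+y$ is at least its density at $\frac12-y$, for all $y\ge0$. Therefore $G(z)+G(1-z)\ge2G(1/2)$ for all real $z$, and $q(k,h)\le\beta$. ∎

**Proof of Theorem 2.** Let $\varepsilon$ be the probability that the procedure of part 1 returns class 1 with too large a radius. Theorem 1 gives $\varepsilon\le\beta$, and clearly $\varepsilon\le\mathbb P(W_1)$. Any other error implies $W_j$ for some $j\ne1$. By Lemma 4, the risk is at most
$$\varepsilon+\frac\gamma{1-\gamma}(1-\varepsilon)\le\beta+\gamma\,\frac{1-\beta}{1-\gamma}\le\beta+\gamma .$$
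This proves part 1.

By Lemma 5, the test with $\gamma=\beta$ never discards a positive certificate. Part 2 follows.

For part 3, take $p=(\frac12,\frac12,0,\dots,0)$, so that every positive radius is an error. Both certificates equal $\Psi^{-1}(\underline p_\beta(N_{\hat A}))$. The risk is $2\,\mathbb P(\underline p_\beta(N_1)>\frac12)$, which tends to $2\beta$ by the central limit theorem. ∎

### A.4 Proof of Theorem 3

**Part 1.** The argument for $D_\alpha$ in Appendix A.1 applies to any two classes of positive probability, and gives the first inequality. Apply it to the pair $(B,A)$ at level $1-\alpha$. Since $r(v,u)=-r(u,v)$, the definition of $D$ gives
$$-D_{1-\alpha}(h,k)=D_\alpha(k+1,h-1).$$
Taking complements yields the second inequality.

**Part 2, limits.** Almost surely, $N_A^*=N_B$ for all large $n$. By the delta method, $\sqrt n\,\big(r(N_A/n,N_B/n)-R_A(p)\big)$ converges in law to $\mathcal N(0,\tau^2)$.

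Consider any deterministic sequence with $(k/n,h/n)\to(p_A,p_B)$. Write the Dirichlet vector as normalized independent Gamma variables. The central limit theorem shows that $\sqrt n\,(P_1-k/n,P_2-h/n)$ has the same Gaussian limit as $\sqrt n\,(N_A/n-p_A,N_B/n-p_B)$. The delta method and the convergence of quantiles then give
$$D_\alpha(k,h)=r\Big(\frac kn,\frac hn\Big)-\frac{z_\alpha\tau+o(1)}{\sqrt n},\qquad C_\beta(k,h)=r\Big(\frac kn,\frac hn\Big)-\frac{z_\beta(\tau_A+\tau_B)+o(1)}{\sqrt n}.$$
By the strong law, these expansions hold almost surely at $(N_A,N_B)$. Both limits follow.

**Part 2, upper bound.** Let $g_A=1/(2\psi_A)$, $g_B=-1/(2\psi_B)$ and $g_j=0$ otherwise. With $\bar g=\sum_ip_ig_i$, we have $\tau^2=\sum_ip_i(g_i-\bar g)^2$. For $t'>t$, define
$$p_i^{(n)}=p_i\Big(1-\frac{t'(g_i-\bar g)}{\tau^2\sqrt n}\Big).$$
For large $n$ this is a probability vector, and $R_A(p^{(n)})=R_A(p)-(t'+o(1))/\sqrt n$. The event in the theorem is then an error under $p^{(n)}$, so it has probability at most $\alpha$ there.

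Put $\mu=t'/\tau$. The log-likelihood ratio of $p$ to $p^{(n)}$ converges in law to $\mathcal N(\mu^2/2,\mu^2)$ under $p$, and to $\mathcal N(-\mu^2/2,\mu^2)$ under $p^{(n)}$ (van der Vaart, 1998, Theorem 7.2 and Le Cam's third lemma). By the Neyman–Pearson lemma, the upper limit of the probability of the event under $p$ is at most $\Phi(\mu-z_\alpha)$. Letting $t'\downarrow t$ completes the proof. ∎
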